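# Exact Symmetries of Coordinate Independent Convolutions

Claude

*Autonomous unpublished manuscript*

### A Converse to Isometry Equivariance on Riemannian Manifolds

## Abstract

Coordinate independent convolutions commute with the isometries that preserve a manifold's $G$-structure. This bounds their symmetry group from below, but leaves open whether a given kernel has further symmetries. We prove a converse for *every individual kernel*. Suppose that features are transported by the Levi-Civita connection and that the kernel is smooth, non-zero and supported in a ball of radius less than the injectivity radius. Then every homeomorphism under which the convolution is equivariant is an *affine* diffeomorphism. This holds for all field types, for arbitrary continuous linear actions on the feature vectors, and even when input and output are moved by different maps. For the structure groups $\mathrm O(d)$ and $\mathrm{SO}(d)$ with $d\ge2$, the maps are isometries. Under a mild additional condition we identify the exact equivariance group in terms of the kernel's steerability. Examples show that none of the assumptions on support, smoothness and connection can be dropped.

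## 1 Introduction

A convolutional network generalizes over the transformations with which its layers commute. These transformations also limit the network, since it cannot learn a dependence that breaks them. It is therefore useful to know the *whole* symmetry group of a layer, rather than only the subgroup that was built into it.

Weiler, Forré, Verlinde and Welling [1] define *$GM$-convolutions* on a Riemannian manifold $M$ with $G$-structure $GM$. Their main theorem [1, Section 8.2] states that these convolutions commute with the group $\mathrm{Isom}_{GM}$ of $G$-structure preserving isometries. On Euclidean spaces they extend this to affine groups [1, Section 9.3].

They also argue that general diffeomorphisms should not be symmetries, because they do not preserve the exponential map. This does not settle the matter for a given kernel. The convolution sees the exponential map only through an integral, and a distortion of geodesics might be compensated by the kernel, by a Jacobian or by a transformation of the feature vectors.

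We show that such a compensation is impossible. Theorem 4.1 states that every symmetry of a single Levi-Civita $GM$-convolution is affine, provided that its smooth, non-zero kernel fits inside the injectivity radius. Theorem 4.2 then turns the sufficient condition of [1] into a necessary and sufficient one. The kernel need not be generic, small, positive or isotropic, and the manifold need not be compact or homogeneous.

Most work on equivariant layers fixes the symmetries and solves for the operators. This was done on homogeneous spaces for linear [2, 3] and non-linear layers [4], and recently for non-transitive actions [5] and groupoids [6]. Sergeant-Perthuis et al. [7] show that operators on scalar or vector fields are pointwise if they commute with *all* diffeomorphisms. We fix the operator and solve for its symmetries, as Ravanbakhsh et al. [8] did for parameter sharing on finite sets.

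The closest results that we know concern the Laplacian. Diffeomorphisms commuting with it are isometries [9], and Arendt, Biegert and ter Elst [10] show that order isomorphisms intertwining heat semigroups come from isometries. Our two-manifold formulation follows theirs. Their proof uses the differential operator that generates the semigroup, which has no counterpart here. Also related are theorems on maps that preserve one distance [11, 12] and the recovery of metrics from random geometric graphs [13]. These concern scalar functions of the distance, whereas steerable kernels are anisotropic and matrix-valued.

Section 2 explains the idea of the proof. Section 3 fixes the setting, Section 4 gives the results, and Section 5 discusses their scope. The longer proofs are in the appendix.

## 2 Overview and intuition

A smooth kernel with compact support fades out faster than any power at the edge of its field of view. Our argument rests on one consequence of this:

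> *At the edge of the field of view, a change of length scale cannot be compensated by a bounded change of amplitude.*

Jacobians and transformations of feature vectors change amplitudes by locally bounded factors. They can therefore not hide a distortion of the edge.

To exploit this, we move the kernel by a small step and record the strongest response from points that enter or leave its field of view. The Berger–Simons holonomy theorem shows that this response is unchanged when the step is parallel transported. In a suitable limit, the steps of weak response define a parallel metric on a parallel subbundle of $TM$, and every symmetry preserves both.

For a kernel of radial norm, the subbundle is all of $TM$ and the proof is finished. An anisotropic kernel may fade at very different rates in different directions, so that the subbundle can be proper. The manifold then splits locally as a product. We treat the second factor by induction and finally rule out non-affine shears between the factors.

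## 3 $GM$-convolutions and field transformations

### 3.1 Feature fields and convolutions

All manifolds are smooth, connected, complete and without boundary. We write $d\ge1$ for the dimension and $\operatorname{inj}(M)$ for the injectivity radius. A diffeomorphism is *affine* if it preserves the Levi-Civita connection, or equivalently, if it maps affinely parameterized geodesics to such geodesics.

Let $G\le\mathrm O(d)$ be closed. Let $GM$ be a $G$-structure of orthonormal frames $u:\mathbb R^d\to T_pM$ that is closed under Levi-Civita transport. We use compact groups because an unbounded subgroup of $\mathrm{GL}(d)$ cannot preserve the support of a non-zero, continuous, compactly supported kernel.

A feature field of type $\rho:G\to\mathrm O(c)$ is a section of the associated bundle $\mathcal A$. Equivalently, it is a map $f:GM\to\mathbb R^c$ with $f(ug)=\rho(g)^{-1}f(u)$. Since $G$ is compact, taking $\rho$ orthogonal is no restriction. A kernel $K:\mathbb R^d\to\mathbb R^{c_{\rm out}\times c_{\rm in}}$ is *$G$-steerable* if

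$$K(gv)=|\det g|^{-1}\rho_{\rm out}(g)\,K(v)\,\rho_{\rm in}(g)^{-1}\qquad\forall\,v\in\mathbb R^d \tag{1}$$

holds for all $g\in G$.

Let $\tau_vu$ denote the parallel transport of $u$ along $t\mapsto\exp_p(t\,uv)$, $0\le t\le1$. The $GM$-convolution of [1] is

$$[K\star f](u)=\int_{\mathbb R^d}K(v)\,f(\tau_vu)\,dv. \tag{2}$$

**Definition 3.1 (Admissible convolution).** *The convolution (2) is admissible if $K$ is smooth, non-zero and supported in a closed ball of radius $R<\operatorname{inj}(M)$ around the origin.*

We write $\|K\|$ for the pointwise Frobenius norm. It is a radial function whenever $G$ is transitive on the unit sphere.

### 3.2 Field transformations

Diffeomorphisms need not act on features of a given type in any canonical way. To avoid missing symmetries for this reason, we allow arbitrary actions on the fibers.

**Definition 3.2 (Field transformation).** *A field transformation over a homeomorphism $\phi:M\to M'$ is a map $[Uf](\phi(p))=A(p)f(p)$, where $A(p):\mathcal A_p\to\mathcal A'_{\phi(p)}$ is a continuous family of linear isomorphisms. A pair of homeomorphisms $(\phi,\psi)$ intertwines $K\star$ on $M$ with $K'\star$ on $M'$ if there are field transformations $U_{\rm out}$ over $\phi$ and $U_{\rm in}$ over $\psi$ with*

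$$U_{\rm out}(K\star f)=K'\star(U_{\rm in}f)\qquad\text{for all smooth } f. \tag{3}$$

Pushforwards are the main example. Suppose that $\rho_{\rm in}$ and $\rho_{\rm out}$ are restrictions of representations of a closed group $\hat G$ with $G\le\hat G\le\mathrm{GL}(d)$. For scalar fields, tensor fields and densities, one may take $\hat G=\mathrm{GL}(d)$. Feature fields extend uniquely to $\hat GM=GM\cdot\hat G$. The group $\mathrm{Diff}_{\hat GM}$ of diffeomorphisms preserving $\hat GM$ then acts on them by $[\phi\rhd f](\phi_*u)=f(u)$.

## 4 Exact equivariance

Section 4.1 constrains the maps that can underlie a symmetry. Section 4.2 uses this constraint to determine the equivariance group.

### 4.1 Rigidity of $GM$-convolutions

In the following theorem, the two convolutions may have different manifolds, structure groups and field types.

**Theorem 4.1 (Symmetries of a single convolution are affine).** *Let $(\phi,\psi)$ intertwine two admissible convolutions $K\star$ and $K'\star$.*

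1. *Both $\phi$ and $\psi$ are affine diffeomorphisms.*
2. *If $\|K\|$ and $\|K'\|$ are the same radial function, then $\phi$ and $\psi$ are isometries.*

*Proof.* Proposition B.2 shows that the maps are diffeomorphisms and preserve the norm of the integral kernel up to locally bounded factors. Statement 2 then follows from Proposition C.1, and statement 1 from Proposition D.1. $\square$

### 4.2 The equivariance group of a kernel

A kernel may be steerable under more transformations than it was designed for. We collect them in the group

$$G_K:=\{g\in\hat G\mid\text{Eq. (1) holds for }g\}\ \ge\ G.$$

Given $\phi\in\mathrm{Diff}_{\hat GM}$ and frames $u,u'\in GM$ at $p$ and $\phi(p)$, the *induced gauge transformation* is the element $g\in\hat G$ with $\phi_*u=u'g$.

If $\phi$ is affine, then $\phi_*$ commutes with $\tau_v$, so that $\tau_vu'=\phi_*\big((\tau_{g^{-1}v}u)g^{-1}\big)$. Substituting $v\mapsto gv$ in Eq. (2), as in [1], gives

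$$\big[K\star(\phi\rhd f)-\phi\rhd(K\star f)\big](u')=\int_{\mathbb R^d}\Big[|\det g|\,K(gv)\rho_{\rm in}(g)-\rho_{\rm out}(g)K(v)\Big]f(\tau_vu)\,dv. \tag{4}$$

**Theorem 4.2 (Exact equivariance group).** *Let $K\star$ be admissible, and assume at least one of the following:*

- *(i) $\|K\|$ is radial;*
- *(ii) $M$ is simply connected;*
- *(iii) $\operatorname{supp}K$ is connected and contains $0$.*

*Then $\phi\in\mathrm{Diff}_{\hat GM}$ commutes with $K\star$ if and only if $\phi$ is affine and all its induced gauge transformations lie in $G_K$.*

*Proof.* Sufficiency follows from Eq. (4). It needs none of the assumptions beyond the existence of the integrals.

Conversely, let $\phi$ commute with $K\star$. It is affine by Theorem 4.1. Write $S_p=u(\operatorname{supp}K)\subset T_pM$. Proposition B.2 gives

$$\exp_{\phi(p)}(\phi_*S_p)=\phi(\exp_pS_p)=\exp_{\phi(p)}S_{\phi(p)}.$$

We claim that $\phi_*S_p=S_{\phi(p)}$.

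In case (i), $\phi$ is an isometry, so both sets lie in the ball of radius $R$, where $\exp$ is injective. In case (ii), property (H4) of Appendix A shows that both sets lie in the product of the injectivity balls of the de Rham factors. There $\exp$ is again injective.

In case (iii), consider the continuous maps $v\mapsto\phi_*v$ and $v\mapsto\log_{\phi(p)}\phi(\exp_pv)$ on $S_p$. The second maps onto $S_{\phi(p)}$. They agree at $0$ and have the same composition with $\exp_{\phi(p)}$, which is injective near $S_{\phi(p)}$. Their coincidence set is thus open and closed, so they agree everywhere.

Hence every induced gauge transformation $g$ preserves $\operatorname{supp}K$. The bracket in Eq. (4) is therefore supported in the ball of radius $R$. On that ball, $v\mapsto f(\tau_vu)$ can be any smooth function. The bracket must vanish, which means that $g\in G_K$. $\square$

**Corollary 4.3 (When isometry equivariance is exact).** *Let $K\star$ be admissible.*

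1. *For $G=\mathrm O(d)$, the homeomorphisms $\phi$ for which $(\phi,\phi)$ intertwines $K\star$ with itself are exactly the isometries. If $K$ is admissible on two manifolds, the two convolutions can be intertwined if and only if the manifolds are isometric.*
2. *In the setting of Theorem 4.2, the equivariance group equals $\mathrm{Isom}_{GM}$ if $G_K=G$.*
3. *In the same setting, it consists of isometries whenever $G$ acts irreducibly on $\mathbb R^d$.*

*Proof.* For statement 1, isometries preserve orthonormal frames and commute with $\tau_v$, so they intertwine the convolutions. The converse is Theorem 4.1. For statement 2, a map with $G$-valued induced gauge transformations preserves $GM$, and hence the metric.

For statement 3, the closed group $G_K$ preserves $\operatorname{supp}K$ and is therefore compact. It thus preserves an inner product. This inner product is $G$-invariant, so it is a multiple of the standard one. Hence $G_K\le\mathrm O(d)$. $\square$

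## 5 Instantiations and limits of the theory

The results apply to the continuum versions of many models reviewed in [1], provided that their kernels are admissible. These include conventional and steerable Euclidean CNNs with compact $G$, rotation equivariant spherical CNNs, and rotation steerable CNNs on closed oriented surfaces. The following examples, all with scalar fields, mark the limits of the theory.

**Affine symmetries need not be isometric.** If $G$ is reducible, choose a non-scalar positive definite matrix $L$ that commutes with $G$. On $\mathbb R^d$, a kernel $K(v)=a(|Lv|^2)$ commutes with $L^{-1}\mathrm O(d)L\not\subset\mathrm O(d)$. Irreducibility is therefore exactly the right condition in Corollary 4.3(3).

**Support radius.** On the unit sphere $S^d$, where $\operatorname{inj}=\pi$, let $K(v)=|v|^{1-d}a(|v|-\pi)$ for an odd bump function $a$ with small support. For unit vectors $e$ we have $\exp((\pi+s)e)=\exp(-(\pi-s)e)$. Hence $K\star=0$, which commutes with every homeomorphism.

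Non-zero operators can fail as well. On $\mathbb R^2/\mathbb Z^2$ with $G=\{e\}$, let $K(v)=a(v_1)b(v_2)$ with $\sum_{n\in\mathbb Z}a(\cdot+n)=1$. The convolution averages over $x_1$, so it commutes with all shears $(x_1,x_2)\mapsto(x_1+h(x_2),x_2)$. In both examples, $R$ can exceed $\operatorname{inj}(M)$ by an arbitrarily small amount.

**Smoothness.** No finite degree of smoothness suffices in Theorem 4.1. On $S^d$ with $d\ge2$, let $K(v)=(\cos|v|)^n(\sin|v|/|v|)^{d-1}$ for $|v|\le\pi/2$, and $K(v)=0$ otherwise. This kernel is $C^{n-1}$ and yields the integral kernel $\max(\langle p,q\rangle,0)^n$. For $L\in\mathrm{GL}(d+1)$, put $\psi(q)=Lq/|Lq|$ and $\phi(p)=L^{-\top}p/|L^{-\top}p|$. Then

$$\langle\phi(p),\psi(q)\rangle=\frac{\langle p,q\rangle}{|L^{-\top}p|\,|Lq|}.$$

So $(\phi,\psi)$ intertwines the convolution with itself, although these maps are in general not affine. This is the known intertwining property of cosine transforms; see [14].

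**The connection.** The theory of [1] also allows other transporters, for which the converse is false. Give $\mathrm{SU}(2)$ a left-invariant metric that is not bi-invariant, a left-invariant orthonormal frame field, and the associated trivial connection. Choose $K$ such that the Riemannian exponential map at the identity sends $K\,dv$ to a smooth conjugation invariant measure $\mu$ of small support.

Then $[K\star f](p)=\int f(ph)\,d\mu(h)$ commutes with all right translations. Some of these are not isometries. They are not affine either, since the manifold is compact and irreducible.

**Conditions (i)–(iii).** On $\mathbb R^2/\mathbb Z^2$ with $G=\{e\}$, let $L(x_1,x_2)=(x_1,3x_1-x_2)$ and $v_0=(\tfrac13,0)$. Then $L^2=\mathrm{id}$ and $Lv_0=v_0+(0,1)$. Put $K(v)=a(v-v_0)$ for an $L$-invariant bump function $a$ of small support. The convolution commutes with $L$, although $L\notin G_K$. Some condition of this kind is thus needed in Theorem 4.2.

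## Conclusion

**Summary.** A single admissible convolution layer determines the Levi-Civita connection of its manifold, and for $G=\mathrm O(d)$ it determines the metric. Under any of the conditions (i)–(iii), additional equivariance can only come from additional linear symmetries of the kernel.

**Outlook.** We did not treat the borderline case $R=\operatorname{inj}(M)$ or kernels of unbounded support, such as Gaussians. It would also be useful to have a quantitative version that bounds the distance to a symmetry by the equivariance error.

# Appendix

## A Holonomy, shells and triangles

Two tangent vectors are in the same *class* if parallel transport along some curve carries one to the other. A function on $TM$, or a subset of it, is *parallel* if it depends only on classes. For $\operatorname{dist}(p,q)<\operatorname{inj}(M)$, let $[p,q]$ be the class of $\log_pq$. Then $[q,p]=-[p,q]$. We write $\mathrm{Hol}_p$ for the holonomy group and $\mathfrak{hol}_p$ for its Lie algebra, which contains all curvature operators at $p$.

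We use the following standard facts about complete, simply connected manifolds [15, 16].

- **(H1) de Rham decomposition.** A parallel subbundle of $TM$ and its orthogonal complement split $M$ as a Riemannian product. Moreover, $M=\mathbb R^m\times N_1\times\dots\times N_l$, where each $N_i$ has dimension at least two and irreducible holonomy. The holonomy group of $M$ is the product of those of the factors.
- **(H2) Berger–Simons theorem [17].** Each $N_i$ is a symmetric space or has holonomy that is transitive on the unit sphere.
- **(H3) Symmetric spaces.** In a symmetric space, every curvature preserving linear isometry between tangent spaces extends to an isometry. In a symmetric factor $N_i$, the identity component $I_a$ of the isotropy group at $a$ acts on $T_aN_i$ as $\mathrm{Hol}_a$.
- **(H4) Affine maps.** An affine diffeomorphism between such manifolds is the product of an affine map of the Euclidean factors and of homotheties between the factors $N_i$, up to a permutation.

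For simply connected $M$, a *shell about $a$* is a set $\exp_a(\mathrm{Hol}_av)$ with $|v_i|<\operatorname{inj}(N_i)$ for all $i$. It is the product of a point of $\mathbb R^m$ and of shells in the $N_i$. Distinct shells about $a$ are disjoint. By (H4), affine diffeomorphisms map shells to shells.

**Lemma A.1 (Gauss lemma for holonomy orbits).** *Let $v=\log_pq$ with $|v|<\operatorname{inj}(M)$.*

1. *If $h:TM\to\mathbb R$ is smooth and parallel, the derivative of $p\mapsto h(\log_pq)$ in direction $w$ is $-\partial_w(h|_{T_pM})(v)$.*
2. *If $M$ is simply connected, the tangent space at $q$ of the shell $\exp_p(\mathrm{Hol}_pv)$ is $\mathfrak{hol}_q\cdot\log_qp$.*

*Proof.* Let $\gamma(t)=\exp_p(tv)$, and let $\xi$ be parallel along $\gamma$ with $\xi(0)\perp\mathfrak{hol}_pv$. Every Jacobi field satisfies $J''\in\mathfrak{hol}_{\gamma(t)}\gamma'(t)$. Hence $\langle J,\xi\rangle$ is an affine function of $t$.

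For statement 1, let $\xi(0)$ be the gradient of $h|_{T_pM}$ at $v$, and take $J(0)=w$, $J(1)=0$. The derivative in question is $\langle J'(0),\xi(0)\rangle=-\langle w,\xi(0)\rangle$.

For statement 2, the tangent vectors are the values $J(1)$ with $J(0)=0$ and $J'(0)\in\mathfrak{hol}_pv$. These fields are orthogonal to every such $\xi$, so $J(1)\in\mathfrak{hol}_q\gamma'(1)$. Both spaces have the same dimension. $\square$

**Lemma A.2 (Concentric shells).** *Let $M$ be simply connected. Suppose that a non-empty compact set $X$ is a union of shells about $a$ and also a union of shells about $b$. Then these two partitions of $X$ agree. Moreover, each $b_i$ lies in a discrete set $Z(a_i)\subset N_i$ that contains $a_i$ and depends only on $a_i$.*

*Proof.* By projecting to the factors, we may assume that $M=N$ is irreducible. Since $X$ is a compact subset of an open injectivity ball, $X\ne N$.

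Suppose first that $N$ is symmetric, with isometry algebra $\mathfrak g$. Let $\mathfrak s$ be the Lie algebra of the stabilizer of $X$. It contains the Lie algebra $\mathfrak i_a$ of $I_a$, and $\mathfrak s\ne\mathfrak g$ because $N$ is homogeneous. As $\mathfrak g/\mathfrak i_a\cong T_aN$ is irreducible, $\mathfrak s=\mathfrak i_a$. Likewise $\mathfrak s=\mathfrak i_b$. Both partitions thus consist of the orbits of $I_a=I_b$. The set $Z(a)=\{b\mid I_b=I_a\}$ is discrete, since $I_b$ fixes no non-zero vector of $T_bN$.

Suppose now that the holonomy is transitive, so that shells are distance spheres. Let $r=\max_X\operatorname{dist}(a,\cdot)$. If $r=0$, then $X$ is a point and $b=a$. Otherwise, write $\gamma_e(s)=\exp_a(se)$ for unit vectors $e$, and consider $q=\gamma_e(r)\in X$.

The sphere about $b$ through $q$ lies in $X$, so $\operatorname{dist}(a,\cdot)$ attains its maximum on that sphere at $q$. Hence $\log_qb=t(e)\gamma_e'(r)$ for a continuous function $t$; this also holds if $q=b$. In particular, the gradient of $\operatorname{dist}(b,\cdot)^2$ is normal to the connected sphere of radius $r$ about $a$. Thus $t^2$, and therefore $t$, is constant. We obtain $\gamma_e(r+t)=b$ for all $e$.

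If $t\le0$, then $|r+t|<\operatorname{inj}(N)$, which forces $r+t=0$ and $b=a$. If $t>0$, then $b$ lies outside the closed ball of radius $r$ about $a$, since $b=\gamma_e(s)$ with $0\le s\le r$ would give $t=s-r$. Every path from a point $x$ of that ball to $b$ crosses its boundary, whose points have distance $t$ from $b$. Therefore

$$\operatorname{dist}(x,b)=r+t-\operatorname{dist}(x,a).$$

So the partitions agree. Moreover, every geodesic from $a$ is minimizing up to $b$, which makes $b$ their common cut point. There is at most one such point. $\square$

**Lemma A.3 (Transfer of triangles).** *Let $M$ be simply connected and $\sigma=\pm1$. Suppose that $[o,o']=\sigma[p,p']$ and $\operatorname{dist}(p,p')+\operatorname{dist}(p,q)<\operatorname{inj}(M)$. Then some $\hat q$ satisfies $[o,\hat q]=\sigma[p,q]$ and $[o',\hat q]=\sigma[p',q]$.*

*Proof.* We construct $\hat q$ in each de Rham factor.

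In a Euclidean or symmetric factor, choose a parallel transport $P$ with $\sigma P\log_pp'=\log_oo'$. By (H3), $\sigma P$ extends to an isometry. Since isometries commute with parallel transport, it multiplies all classes by $\sigma$. Let $\hat q$ be the image of $q$.

In a factor with transitive holonomy, classes are just lengths. Put $r=\operatorname{dist}(p,q)$ and $s=\operatorname{dist}(p,p')$. On the connected sphere of radius $r$ about $o$, the distance to $o'$ takes the values $|r-s|$ and $r+s$. It therefore also takes the value $\operatorname{dist}(p',q)$. $\square$

## B Regularity of intertwining maps

The remaining arguments use only the following properties of the kernel's norm.

**Definition B.1 (Profiles and matching).** *A profile is a non-zero, continuous, parallel function $k:TM\to[0,\infty)$ whose supports $S_p=\operatorname{supp}(k|_{T_pM})$ lie in balls of radius $R<\operatorname{inj}(M)$ around the origin, and which satisfies*

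$$k(v)\le C_n\operatorname{dist}(v,\,T_pM\setminus S_p)^n\qquad\text{for every } n\in\mathbb N. \tag{5}$$

*Put $F(p,q)=k(\log_pq)$ for $\operatorname{dist}(p,q)<\operatorname{inj}(M)$, and $F(p,q)=0$ otherwise. A pair of diffeomorphisms $\phi,\psi:M\to M'$ matches $k$ with $k'$ if, on each compact subset of $M\times M$, there is a constant $C$ with*

$$C^{-1}F(p,q)\le F'(\phi(p),\psi(q))\le C\,F(p,q).$$

We write $X_p=\exp_pS_p=\operatorname{supp}F(p,\cdot)$. If $(\phi,\psi)$ matches $k$ with $k'$, then $\psi(X_p)=X'_{\phi(p)}$. The inverse pair matches $k'$ with $k$. Since $F(q,p)=k(-\log_pq)$, the swapped pair $(\psi,\phi)$ matches $k(-\,\cdot)$ with $k'(-\,\cdot)$.

An admissible kernel defines the profile $k(uv)=\|K(v)\|$, where $u\in GM$. It is parallel because $GM$ is closed under transport. Eq. (5) follows from Taylor's theorem.

**Proposition B.2 (Intertwining implies matching).** *If $(\phi,\psi)$ intertwines two admissible convolutions, then $\phi$ and $\psi$ are diffeomorphisms that match their profiles.*

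*Proof.* **1) The integral kernels.** We have $[K\star f](p)=\int_M\kappa(p,q)f(q)\,dq$ with $\kappa$ smooth. In the frames $u$ at $p$ and $\tau_vu$ at $q=\exp_p(uv)$, it is given by $\kappa(p,q)=K(v)/\theta(p,q)$, where $\theta>0$ is the Jacobian of $\exp_p$. In particular, $\|\kappa\|=F/\theta$.

Let $A$ and $B$ be the fiber maps of $U_{\rm out}$ and $U_{\rm in}$. Let $\nu$ be the pullback under $\psi$ of the volume measure of $M'$. Eq. (3) is the identity of measures

$$A(p)\kappa(p,q)\,dq=\kappa'(\phi(p),\psi(q))B(q)\,d\nu(q).$$

Given $q_0$, choose $p$ with $\kappa'(\phi(p),\psi(q_0))\ne0$. Dividing by a non-zero matrix entry shows that $\nu$ has a continuous density $\omega$ near $q_0$. Thus, for all $p$ and $q$,

$$A(p)\,\kappa(p,q)=\kappa'(\phi(p),\psi(q))\,B(q)\,\omega(q). \tag{6}$$

Choosing $p$ with $\kappa(p,q)\ne0$ shows that $\omega(q)>0$. Taking norms in Eq. (6) gives the required inequalities.

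**2) Smoothness.** Fix $p_0$ and a smooth section of $GM$ near it. In this gauge, $\kappa(p,q)$ takes values in the span $W$ of the images of all $K(v)$. For finite $Q\subset M$, consider

$$\kappa_Q(p)=(\kappa(p,q))_{q\in Q}:\ \bigoplus_{q\in Q}\mathcal A_{{\rm in},q}\to W.$$

For large enough $Q$, this map is onto for $p$ near $p_0$. Then $V_Q(p)=\ker\kappa_Q(p)$ is a smooth map into a Grassmannian. Its differential at $p_0$ annihilates $w$ exactly when $\partial_w\kappa_Q=T\kappa_Q$ for some $T\in\operatorname{End}(W)$, and this $T$ is unique. The space of such $w$ decreases as $Q$ grows, so it eventually stabilizes.

Suppose that it still contains some $w\ne0$. Then $\partial_w\kappa(p_0,q)=T\kappa(p_0,q)$ for all $q$, with one fixed $T$. Hence $|\partial_wF^2|\le CF^2$ at all $(p_0,q)$. Lemma A.1, applied to $h=k^2$, turns this into $|\partial_wk^2|\le Ck^2$ on $T_{p_0}M$. Every line in direction $w$ leaves the support of $k$, so Grönwall's inequality gives $k=0$. This is a contradiction.

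Thus $V_Q$ is an immersion at $p_0$ for all large $Q$, and the same holds for $V'_{\psi(Q)}$ at $\phi(p_0)$. By Eq. (6),

$$V'_{\psi(Q)}(\phi(p))=\Big(\bigoplus_{q\in Q}\omega(q)B(q)\Big)V_Q(p).$$

The right-hand side is smooth in $p$. Since $\phi$ is continuous and $V'_{\psi(Q)}$ is an immersion, $\phi$ is smooth near $p_0$.

The transpose of $\kappa$ has the same form, with kernel $K(-v)^\top$. Transposing and inverting Eq. (6) therefore shows that $\psi$, $\phi^{-1}$ and $\psi^{-1}$ are smooth as well. $\square$

## C The edge of the field of view

**Proposition C.1 (A preserved parallel set).** *Let $(\phi,\psi)$ match $k$ with $k'$. Then there are parallel sets $D\subset TM$ and $D'\subset TM'$, with bounded fibers containing non-zero vectors, such that $\phi_*D=\psi_*D=D'$. If $k$ and $k'$ are the same function of $|v|$, then $\phi$ and $\psi$ are isometries.*

*Proof.* Choose $\varepsilon>0$ with $R+2\varepsilon<\operatorname{inj}(M)$. For $w\in T_pM$ with $|w|\le\varepsilon$, put $p'=\exp_pw$ and

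$$\delta(w):=\sup\big\{F(p,q)+F(p',q)\ \big|\ q\notin X_p\cap X_{p'}\big\}.$$

Only points $q$ within distance $R$ of $p$ or $p'$ contribute. By the choice of $\varepsilon$, the value is unchanged when we pass to the universal cover. In steps 1–3 we may therefore assume $M$ to be simply connected.

**1) $\delta$ is parallel.** Whether $q$ contributes, and how much, depends only on $[p,q]$ and $[p',q]$. Lemma A.3 with $\sigma=1$ thus shows that $\delta$ is parallel. As the definition is symmetric in $p$ and $p'$, it follows that $\delta(-w)=\delta(w)$. Lemma A.3 with $\sigma=-1$ then shows that $k(-\,\cdot)$ yields the same function $\delta$.

**2) $\delta$ vanishes to infinite order.** Uniformly over the relevant $q$, the transport of $\log_{p'}q$ to $p$ differs from $\log_pq$ by $O(|w|)$. One of these two vectors lies outside $S_p$. Eq. (5) therefore gives $\delta(w)=O(|w|^n)$ for every $n$.

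**3) $\delta$ is positive away from zero.** If $\delta(w)=0$, then $X_p=X_{p'}$. The Euclidean components of $p$ and $p'$ agree, since a non-empty compact set is not invariant under a non-zero translation. By Lemma A.2, the other components agree too if $w$ is small. After decreasing $\varepsilon$, we thus have $\delta(w)>0$ for $w\ne0$.

The condition on $q$ in the supremum is open in $w$, so $\delta$ is lower semicontinuous. Consequently, the non-decreasing function

$$r(t):=\max\{|w|\mid\delta(w)\le t\}$$

tends to $0$ as $t\to0$. By step 2, for every $n$ there is $c_n>0$ with $r(t)\ge c_nt^{1/n}$ for small $t$.

**4) Choice of scales.** For every integer $j\ge2$ there is a positive $t_j\le j^{-2}$ with

$$r(jt_j)\le2\,r(t_j). \tag{7}$$

Otherwise, $r(j^{-i})=O(2^{-i})$ as $i\to\infty$. This would contradict the lower bound on $r$ once $j^{1/n}<2$.

Put $r_j=r(t_j)$. At one fixed point of $M$, choose vectors $w_j$ with $|w_j|=r_j$ and $\delta(w_j)\le t_j$. Pass to a subsequence along which $w_j/r_j$ converges, and define

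$$D_p:=\big\{w\in T_pM\ \big|\ \exists\,w_j\in T_pM:\ w_j/r_j\to w,\ \ \delta(w_j)=O(t_j)\big\}.$$

This set is parallel and contains a unit vector. By Eq. (7), it lies in the ball of radius $2$. Define $D'$ from $\delta'$ in the same way, using the *same* sequences $t_j$ and $r_j$.

**5) Invariance.** Let $w_j$ be a sequence as in the definition of $w\in D_p$, and put $w_j'=\log_{\phi(p)}\phi(\exp_pw_j)$. Then $w_j'/r_j\to\phi_*w$. Matching gives $\delta'(w_j')\le C\delta(w_j)=O(t_j)$. Hence $\phi_*D\subset D'$, and the inverse pair gives equality. By step 1, the swapped pair yields the same sets, so $\psi_*D=D'$.

**6) The radial case.** Here $\delta(w)$ depends only on which pairs $(\operatorname{dist}(p,q),\operatorname{dist}(p',q))$ occur. In the relevant range, these are the same as in $\mathbb R^d$. For $d\ge2$ this follows from the sphere argument of Lemma A.3, applied to $M$ itself, and for $d=1$ it is clear.

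So $\delta$ and $\delta'$ are the same function of $|w|$ near zero. Thus $D$ and $D'$ consist of all vectors whose lengths lie in one common bounded set, which contains $1$. A linear map between such sets maps their closed convex hulls, which are balls of equal positive radius, onto each other. It is therefore an isometry. $\square$

## D Matching maps are affine

**Proposition D.1 (Affine rigidity of profiles).** *If $(\phi,\psi)$ matches two profiles, then $\phi$ and $\psi$ are affine.*

*Proof.* We argue by induction on the dimension.

**1) Passing to universal covers.** Lift both profiles, and let $\Omega=\operatorname{supp}\tilde F$ and $\Omega'=\operatorname{supp}\tilde F'$. Choose lifts $\tilde\phi,\tilde\psi$ such that

$$\Omega_1=\Omega\cap(\tilde\phi\times\tilde\psi)^{-1}(\Omega')$$

is non-empty. This set is closed. It is also open in $\Omega$, since there it is described by the condition $\operatorname{dist}(\tilde\phi(p),\tilde\psi(q))<\operatorname{inj}(M')$. Likewise, its image is open and closed in $\Omega'$.

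Under the logarithm, these two sets correspond to open and closed parts of the supports of the lifted profiles. Such parts are invariant under parallel transport, which is continuous along curves. Setting the profiles to zero on the remaining parts therefore gives new profiles. Eq. (5) persists because the parts have positive distance in each fiber. The new profiles are matched by $(\tilde\phi,\tilde\psi)$. We may thus assume that $M$ and $M'$ are simply connected.

**2) Splitting off a factor.** Let $E=\operatorname{span}D$ and $E'=\operatorname{span}D'$, with $D,D'$ from Proposition C.1. The unique centered ellipsoid of least volume in $E_p$ that contains $D_p$ defines a parallel inner product on $E$. The same construction applies to $E'$. (Replacing a parallel shape by a parallel metric is an idea from Szabó's work on Berwald spaces [18].) Both $\phi_*$ and $\psi_*$ map $E$ isometrically onto $E'$ for these inner products.

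By (H1), $M=M_1\times M_2$ and $M'=M_1'\times M_2'$, where the first factors are tangent to $E$ and $E'$. The maps have the form

$$\phi(x,y)=(\phi_y(x),\bar\phi(y)),\qquad\psi(x,z)=(\psi_z(x),\bar\psi(z)).$$

Here $\phi_y$ and $\psi_z$ are isometries between parallel metrics on $M_1$ and $M_1'$. Parallel metrics have the original Levi-Civita connections, so $\phi_y$ and $\psi_z$ are affine. If $M_2$ is a point, we are done. This includes the case $d=1$.

Otherwise, $\bar k(v_2)=\max_{v_1}k(v_1,v_2)$ is a profile on $M_2$. For every $x$, it satisfies

$$\bar F(y,z)=\max_{x'}F((x,y),(x',z)).$$

Hence $(\bar\phi,\bar\psi)$ matches $\bar k$ with $\bar k'$, and both maps are affine by induction.

Call $(y,z)$ *linked* if $\bar F(y,z)>0$. Every point, in either position, is linked to a non-empty open set of points.

**3) The curved part of $M_1$.** For linked $(y,z)$, let

$$Y(x,y,z)=\overline{\{x'\in M_1\mid F((x,y),(x',z))>0\}}.$$

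This is a compact union of shells about $x$ with non-empty interior. Matching gives

$$\psi_z\big(Y(x,y,z)\big)=Y'\big(\phi_y(x),\bar\phi(y),\bar\psi(z)\big). \tag{8}$$

The left-hand side is a union of shells about $\psi_z(x)$, and the right-hand side is a union of shells about $\phi_y(x)$.

Fix $x$ and $z$. By Lemma A.2, the non-Euclidean components of $\phi_y(x)$ stay in a discrete set while $y$ ranges over the points linked to $z$. They are thus locally constant in $y$, and hence independent of $y$. The same holds for $\psi_z$.

Write $M_1=\mathbb R^m\times N$, where $N$ has no Euclidean factor. By (H4), we now have

$$\phi_y(x_0,x_N)=(L_yx_0+\alpha(y),\ \phi_N(x_N)),\qquad\psi_z(x_0,x_N)=(\tilde L_zx_0+\beta(z),\ \psi_N(x_N)),$$

with $\phi_N$ and $\psi_N$ affine. If $m=0$, the proof is complete.

**4) The Euclidean part of $M_1$.** The projection of $Y(x,y,z)$ to $\mathbb R^m$ has centroid $x_0+c(y,z)$, where $c(y,z)$ depends only on the class $[y,z]$. Taking centroids in Eq. (8) yields

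$$\tilde L_z\big(x_0+c(y,z)\big)+\beta(z)=L_yx_0+\alpha(y)+c'(\bar\phi(y),\bar\psi(z))$$

for all $x_0$. So $\tilde L_z=L_y$ for linked pairs. Both are therefore locally constant and equal to one matrix $L$. For linked pairs we are left with

$$\beta(z)-\alpha(y)=c'(\bar\phi(y),\bar\psi(z))-L\,c(y,z). \tag{9}$$

**5) The shear is affine.** Write $M_2=\mathbb R^n\times\hat N$, where $\hat N$ has no Euclidean factor.

Translating $y$ and $z$ by the same $e\in\mathbb R^n$ preserves $[y,z]$. The images of a linked pair thus stay within a bounded distance of each other for all $e$. Hence $\bar\phi$ and $\bar\psi$ have the same linear part on $\mathbb R^n$, and the translation also preserves $[\bar\phi(y),\bar\psi(z)]$. Differentiating Eq. (9) gives $d\beta_z(e)=d\alpha_y(e)$ for linked pairs. It follows that $d\beta_z(e)$ is locally constant in $z$, and thus constant.

Next, fix $y$ and let a linked point $z$ move in its shell about $y$. Then $[y,z]$ is constant, and $\bar\psi(z)$ moves in a shell about $\bar\psi(y)$. The set $\bar\psi(\bar X_y)=\bar X'_{\bar\phi(y)}$ is a union of shells about $\bar\psi(y)$ and also about $\bar\phi(y)$. By Lemma A.2, $\bar\psi(z)$ therefore stays in one shell about $\bar\phi(y)$. So the right-hand side of Eq. (9) is constant.

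By Lemma A.1, $d\beta_z$ annihilates $\mathfrak{hol}_z\cdot\log_zy$. For fixed $z$, the vectors $\log_zy$ with $y$ linked to $z$ fill an open subset of $T_zM_2$. Hence $d\beta_z$ annihilates the span of $\mathfrak{hol}_z\cdot T_zM_2$, which is the tangent space of $\hat N$.

Thus $\beta$ is an affine function of the Euclidean coordinate of $z$ alone. Every component of

$$\psi(x_0,x_N,z)=\big(Lx_0+\beta(z),\ \psi_N(x_N),\ \bar\psi(z)\big)$$

maps affinely parameterized geodesics to such geodesics, so $\psi$ is affine. The same argument for the swapped pair shows that $\phi$ is affine. $\square$
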